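\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\herdisc}{herdisc}

\title{Resilience of the threshold for the symmetric perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

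\begin{abstract}
We prove that the symmetric binary perceptron with bounded i.i.d.\ disorder of variance one is resilient up to its capacity. At any fixed density below capacity, with probability $1-e^{-\Omega(n^2)}$, the instance stays satisfiable under arbitrary bounded changes to a small constant fraction of its entries, and Spencer's theorem holds inside its solution set. This determines the leading constant of the hereditary discrepancy of such random matrices. For the half-space perceptron with sign disorder, at negative margins of sufficiently small or sufficiently large absolute value, we find the exact density at which resilience is lost. For small margins this density is strictly below the capacity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper asks how much of a random perceptron instance can be handed to an adversary.

\begin{definition}
Let $\Sigma_n=\{\pm1\}^n$. For $A\in\R^{m\times n}$ and a closed interval $I$, set
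\[S_I(A)=\{x\in\Sigma_n\colon Ax/\sqrt n\in I^m\},\qquad S_\kappa(A)=S_{[-\kappa,\kappa]}(A).\]
The \emph{discrepancy} of $A$ is $\disc(A)=\min_{x\in\Sigma_n}\|Ax\|_\infty$. The \emph{hereditary discrepancy} $\herdisc(A)$ is the largest discrepancy of a matrix formed by a subset of the columns of $A$.
\end{definition}

\begin{definition}
Let $Z\sim\mathcal N(0,1)$. For $\kappa>0$ let $p(\kappa)=\Pb[|Z|\le\kappa]$ and $\alpha_c(\kappa)=-\log2/\log p(\kappa)$. Let $\kappa_c$ be the inverse function of $\alpha_c$.
\end{definition}

For Gaussian or random sign matrices, $S_\kappa(A)$ becomes empty at $m=(\alpha_c(\kappa)+o(1))n$ \cite{ALS21,PX21}. Our main theorem says that for bounded entries, the satisfiable side of this transition is very hard to disturb.

\begin{theorem}\label{thm:main}
Fix $\kappa>0$ and $L\ge1$. There is $C=C(\kappa,L)$ with the following property. Let $0<\eps\le1/2$, $\delta=\eps^C$, $n\ge1/\delta$ and $1\le m\le(\alpha_c(\kappa)-\eps)n$. Let $A$ be an $m\times n$ matrix with i.i.d.\ entries in $[-L,L]$ of variance $1$. Then with probability at least $1-e^{-\delta n^2}$, every $A'\in[-L,L]^{m\times n}$ with $\|A'-A\|_\HS^2\le\delta n^2$ and every $B\in[-1,1]^{n\times n}$ satisfy
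\[\big|\{x\in S_\kappa(A')\colon\|Bx\|_\infty\le\sqrt n/\delta\}\big|\ge e^{-\eps n}2^np(\kappa)^m.\]
\end{theorem}

\begin{remark}
Both $A'$ and $B$ may depend on $A$. In particular an adversary may rewrite any $\delta n^2/(4L^2)$ entries. The statement about $B$ is Spencer's theorem \cite{Spe85} with the cube replaced by an exponentially sparse set of solutions. A union bound also shows that, with high probability, every choice of $m$ rows from a pool of $\exp(\delta n/(2\alpha_c))$ random rows is satisfiable.

The speed $n^2$ cannot be improved in general. If $\kappa^2<\alpha<1$, then for large $n$ an unsatisfiable $\lfloor\alpha n\rfloor\times n$ sign matrix is obtained by repeating the columns of a Hadamard matrix (all but at most one an odd number of times), and it has probability $2^{-mn}$. Boundedness cannot be dropped either, since a single Gaussian row is unsatisfiable with probability at least $n^{-O(n)}$.
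\end{remark}

The failure probability in Theorem~\ref{thm:main} is small enough to control all submatrices at once.

\begin{theorem}\label{thm:herdisc}
Let $A$ be an $m\times N$ matrix whose entries are i.i.d.\ copies of a fixed bounded random variable of variance $1$. Suppose that $m\to\infty$, $N/m\to\rho\in(0,\infty]$ and $\log N=o(m)$. Then in probability
\[\frac{\herdisc(A)}{\sqrt m}\longrightarrow\sup_{0<t\le\rho}\sqrt t\,\kappa_c(1/t).\]
\end{theorem}

Numerically, $\sqrt t\,\kappa_c(1/t)$ has maximum about $0.744$, attained near $t=0.49$. Thus a random $n\times n$ sign matrix has hereditary discrepancy about $0.744\sqrt n$, while its discrepancy is about $0.674\sqrt n$. No assumption is made on the mean, so after rescaling Theorem~\ref{thm:herdisc} also covers random set systems of constant density.

Symmetry is essential for resilience up to capacity. For a general interval a second threshold appears.

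\begin{definition}\label{def:robust}
Let $I\ne\R$ be a closed interval with $0$ in its interior, and let $f_b(h)=e^{-bh}\one_I(h)$. Let $(Z,Z_r)$ be standard Gaussians with correlation $r$. Define
\[D=-\log\min_{b\in\R}\E f_b(Z),\qquad\alpha_*(I)=\frac{\log2}{D},\qquad Q(r)=\inf_{b\in\R}\E[f_b(Z)f_b(Z_r)].\]
Let $\Psi(r)=\log2-H((1+r)/2)$, where $H$ is the binary entropy. We say that $I$ satisfies the \emph{pair condition} if
\begin{equation}\label{eq:pair}
\alpha_*(I)\log\big(e^{2D}Q(r)\big)\le\Psi(r)\qquad\text{for all }r\in[0,1].
\end{equation}
\end{definition}

The function $b\mapsto\E f_b(Z)$ is strictly convex and tends to infinity as $|b|\to\infty$. We write $\beta$ for its minimizer. For $I=[-\kappa,\kappa]$ we have $\beta=0$ and $\alpha_*(I)=\alpha_c(\kappa)$.

\begin{theorem}\label{thm:robust}
Let $I$ be as in Definition~\ref{def:robust}, fix $\alpha>0$, and let $A$ be a uniformly random $\lfloor\alpha n\rfloor\times n$ sign matrix.
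\begin{enumerate}
\item If $\alpha>\alpha_*(I)$, then with high probability one can change $\lceil\sqrt n\log n\rceil$ rows of $A$ to obtain a sign matrix $A'$ with $S_I(A')=\emptyset$. Moreover $\Pb[S_I(A)=\emptyset]\ge\exp(-O(n^{3/2}\log n))$.
\item Suppose that $\alpha<\alpha_*(I)$ and that $tI$ satisfies the pair condition for all $t<1$ close enough to $1$. Then there is $\delta>0$ such that for large $n$, with probability at least $1-e^{-\delta n^2}$, every sign matrix $A'$ differing from $A$ in at most $\delta n^2$ entries has $S_I(A')\ne\emptyset$.
\end{enumerate}
The hypothesis on $I$ in (2) holds for all symmetric intervals. It also holds for $I=[-\kappa,\infty)$ when $\kappa>0$ is sufficiently small or sufficiently large.
\end{theorem}

\begin{remark}
As $\kappa\to0$ we have $\alpha_*([-\kappa,\infty))\sim\log2/\log(1/\kappa)$ (see Section~\ref{sub:pair}), while the capacity stays bounded away from zero \cite{KR98}. So the half-space perceptron with small negative margin has a range of densities in which it is satisfiable but not resilient. We have not verified \eqref{eq:pair} for half-lines with intermediate $\kappa$. There, (2) remains conditional on this one-variable inequality.
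\end{remark}

\subsection{Previous work}
Aubin, Perkins, and Zdeborov\'a \cite{APZ19} introduced the symmetric perceptron. Its sharp threshold is due to Abbe, Li, and Sly \cite{ALS21} and to Perkins and Xu \cite{PX21}. For Gaussian disorder, Altschuler \cite{Alt22} bounded the critical window by $O(\log n)$, and Sah and Sawhney \cite{SS23} showed that it has constant width and found the limit law of the threshold. That analysis has since been carried over to random integer programs \cite{AAP26}, and free energy fluctuations are now known for general even activations in the second moment regime \cite{DGHL26}. For the half-space model, the capacity at zero margin is determined by \cite{DS19,Hua24,Shm26}, and sharp threshold sequences are given by \cite{Xu21,NS23}.

These results describe typical instances. Altschuler \cite{Alt22} singled out the upper tail of the discrepancy as the open question that matters for discrepancy theory. To our knowledge, no bound near capacity beyond $e^{-O(n)}$ was available for sign matrices, and neither was any resilience statement in the sense of Sudakov and Vu \cite{SV08}. For the hereditary discrepancy in Theorem~\ref{thm:herdisc}, Spencer's theorem gives the order $\sqrt m$ but not the constant. Sparse random set systems were studied by Ezra and Lovett \cite{EL19}.

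Several of our ingredients have precedents. Bounding a lower tail by comparison with a nearby good instance is an argument of Talagrand \cite{Tal03}. Huang and Sellke \cite{HS23} used exponentially many nearly orthogonal states to obtain deviations at quadratic speed for ground states of spherical spin glasses. There the objective is linear in the disorder, whereas here every constraint must hold exactly. Eldan and Singh \cite{ES18} found partial colorings by linear optimization. We also use the dyadic rounding of Lov\'asz, Spencer, and Vesztergombi \cite{LSV86} and a Kashin-type inequality \cite{Kas77,LPRTV05}.

\subsection{Diffuse solution sets and the repair heuristic}
In the limit law of \cite{SS23}, failing $k$ steps before $\alpha_cn$ requires a log-normal factor to be as small as $e^{-\Theta(k)}$. This has probability $e^{-\Theta(k^2)}$. Formally setting $k=\eps n$ suggests the bound $e^{-c\eps^2n^2}$. We confirm the speed for bounded entries, but we do not obtain the exponent $2$ of $\eps$.

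Outside an event of probability $e^{-cn^2}$, the matrix $A$ is close to a good matrix $A_0$. A solution of $A_0$ will typically violate many constraints of $A$, so it must be repaired. We first move it to a point of the solid cube that obeys all constraints and is still close to a vertex, and then round that point by Spencer's theorem.

The first step can fail for any given solution, because the adversary can aim at it. By linear programming duality, each failure has a certificate. The key point is that these certificates reduce to a list of only $e^{\chi n}$ vectors, with $\chi$ small, such that every unrepairable solution correlates with a vector on the list. The second moment method shows that the solutions of $A_0$ are too spread out for this to happen to most of them.

If $I$ is asymmetric, solutions can correlate with the sum of the rows, and an adversary can cheaply make that sum vanish. The quantity $\alpha_*(I)$ is the first moment threshold for solutions that do not use this direction.

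\subsection*{Organization}
Section~\ref{sec:main} deduces the three theorems from a deterministic statement (Proposition~\ref{prop:stable}) and a moment statement (Proposition~\ref{prop:moment}). Section~\ref{sub:reduction} reduces the former to a linear program and a rounding lemma, both treated in Section~\ref{sec:lp}. Section~\ref{sec:moment} contains the moment computations and the verification of the pair condition.

\subsection*{Notation}
Logarithms are natural. We write $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $v_F$ for a vector $v$ with its coordinates outside $F$ set to zero. We write $f\lesssim g$ for $f=O(g)$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We use that $\Psi(r)\ge r^2/2$.

We use Spencer's theorem \cite{Spe85} in the following form. If $W$ has $d$ columns, at most $N$ rows with $N\ge d$, and entries in $[-1,1]$, then
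\begin{equation}\label{eq:spencer}
\disc(W)\lesssim\sqrt{d\log(2N/d)}\lesssim(dN)^{1/4}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
A good matrix will be described by two properties.

\begin{definition}
A nonempty set $T\subseteq\Sigma_n$ is \emph{$(a,\delta)$-diffuse} if
\[\sum_{x,y\in T}\exp\big(2a\ip xy^2/n\big)\le e^{2\delta n}|T|^2.\]
A matrix $A\in\R^{m\times n}$ is \emph{$K$-regular} if $\|A\|_\op\le K\sqrt n$ and
\[\|\lambda\|_2\le K\big(\|\lambda\|_1/\sqrt n+\|A^{\mathsf T}\lambda\|_1/n\big)\qquad\text{for all }\lambda\in\R^m.\]
\end{definition}

\begin{proposition}\label{prop:stable}
There is an absolute constant $C_0$ such that the following holds for $K\ge2$, $\delta=K^{-C_0}$ and $n\ge1/\delta$. Let $A_0$ and $W$ be matrices with $n$ columns, at most $Kn$ rows each, and entries in $[-K,K]$. Suppose that $A_0$ is $K$-regular and $\|W\|_\HS^2\le\delta n^2$. Let $J$ be a closed interval with $[-1/K,1/K]\subseteq J\subseteq[-K,K]$, and let $T\subseteq S_J(A_0)$ be $(1/K,\delta)$-diffuse. Then at least $e^{-n/K}|T|$ vectors $x$ satisfy
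\[x\in S_{J+[-1/K,1/K]}(A_0)\qquad\text{and}\qquad\|Wx\|_\infty\le\sqrt n/K.\]
\end{proposition}

\begin{proposition}\label{prop:moment}
Let $A$ be an $m\times n$ matrix with i.i.d.\ entries in $[-L,L]$ of mean $0$ and variance $1$.
\begin{enumerate}
\item Fix $\kappa>0$. There is $C_1=C_1(\kappa,L)$ such that the following holds for $n\ge C_1$, $\kappa'\in[\kappa/2,\kappa]$ and $\theta:=m/(\alpha_c(\kappa')n)\le1$. With probability at least $e^{-n}$, the matrix $A$ is $C_1$-regular, and $S_{\kappa'}(A)$ is $(\frac{1-\theta}4,C_1n^{-1/8})$-diffuse and has size at least $2^np(\kappa')^m\exp(-C_1n^{7/8})$.
\item Let the entries be uniform signs, let $I$ satisfy the pair condition, and let $m=\lfloor\alpha n\rfloor$ with $\theta:=\alpha/\alpha_*(I)<1$. There is $C_1=C_1(I,\alpha)$ such that the following holds for $K\ge C_1$ and $n$ large in terms of $K$. With probability at least $e^{-n}$, the matrix $A$ is $C_1$-regular and $S_{I\cap[-K,K]}(A)$ contains a $(\frac{1-\theta}4,C_1e^{-K})$-diffuse set.
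\end{enumerate}
\end{proposition}

The probability $e^{-n}$ is enough because of the following standard fact.

\begin{lemma}\label{lem:blowup}
Let $A$ have independent entries in an interval of length $2L$. Let $\mathcal G$ be a set of matrices with entries in that interval such that $\Pb[A\in\mathcal G]\ge e^{-n}$. If $\delta^2n^2\ge32L^4m$, then with probability at least $1-\exp(-\delta^2n^3/(32L^4m))$ there is $A_0\in\mathcal G$ with $\|A-A_0\|_\HS^2\le\delta n^2$.
\end{lemma}
\begin{proof}
Let $f$ be the entrywise $\ell^1$ distance from $A$ to $\mathcal G$. By McDiarmid's inequality \cite{McD89}, each tail of $f-\E f$ beyond $t$ has probability at most $\exp(-t^2/(2L^2mn))$. Since $\Pb[f=0]\ge e^{-n}$, we get $\E f\le Ln\sqrt{2m}\le\delta n^2/(4L)$. Hence $f<\delta n^2/(2L)$ with the stated probability. Finally, $\|A-A_0\|_\HS^2$ is at most $2L$ times the $\ell^1$ distance.
\end{proof}

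\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar a$ be the mean of an entry and put $\bar A=A-\bar a\one\one^{\mathsf T}$. Let $K=\eps^{-C'}$ with $C'$ large in terms of $\kappa$ and $L$. Put $\delta_0=K^{-C_0}$ and $\kappa'=\kappa-3/K$, and take $C$ large in terms of $\kappa$, $L$ and $C'$.

The functions $\alpha_c$ and $\log p$ are Lipschitz on $[\kappa/2,\kappa]$. So $m\le(\alpha_c(\kappa')-\eps/2)n$ and $p(\kappa')^m\ge e^{-\eps n/2}p(\kappa)^m$. Apply Proposition~\ref{prop:moment}(1) to $\bar A$, with $2L$ in place of $L$, and then Lemma~\ref{lem:blowup}. With probability at least $1-e^{-\delta n^2}$ we obtain a $K$-regular matrix $A_0$, with entries in $[-2L,2L]$, such that $\|\bar A-A_0\|_\HS^2\le\delta_0n^2/16$ and the set $T=S_{\kappa'}(A_0)$ is $(1/K,\delta_0)$-diffuse of size at least $e^{-\delta_0n}2^np(\kappa')^m$.

Given $A'$ and $B$, let $W$ be obtained by stacking the three matrices
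\[A'-\bar a\one\one^{\mathsf T}-A_0,\qquad\bar a\one^{\mathsf T},\qquad\delta_0B.\]
Then $\|W\|_\HS^2\le\delta_0n^2/4+L^2n+\delta_0^2n^2\le\delta_0n^2$. Proposition~\ref{prop:stable} gives at least $e^{-n/K}|T|\ge e^{-\eps n}2^np(\kappa)^m$ vectors $x\in\Sigma_n$ with $\|A_0x\|_\infty\le(\kappa'+1/K)\sqrt n$ and $\|Wx\|_\infty\le\sqrt n/K$. Each of them has $\|A'x\|_\infty\le(\kappa'+3/K)\sqrt n=\kappa\sqrt n$ and $\|Bx\|_\infty\le\sqrt n/\delta_0\le\sqrt n/\delta$.
\end{proof}

The next proof uses \emph{dyadic rounding} \cite{LSV86}. Suppose that all coordinates of $\pi\in[0,1]^n$ are multiples of $2^{-k}$. For $j=k,\ldots,1$ in turn, let $D_j$ be the set of coordinates that are currently odd multiples of $2^{-j}$. Choose signs on $D_j$ that attain the discrepancy of the corresponding columns, and add $2^{-j}$ times these signs to $\pi$. The final vector lies in $\{0,1\}^n$.

\begin{proof}[Proof of Theorem~\ref{thm:herdisc}]
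Write $g(t)=\sqrt t\,\kappa_c(1/t)$ and $g^*=\sup_{0<t\le\rho}g(t)$. The function $g$ is continuous and tends to $0$ as $t\to0$ and as $t\to\infty$.

For the lower bound, fix $t<\rho$ and $\kappa<\kappa_c(1/t)$, and consider the first $n=\lfloor tm\rfloor$ columns. Among intervals of a given length, the centered one has the largest Gaussian measure. By the Berry--Esseen theorem, a row therefore accepts a given $x\in\Sigma_n$ with probability at most $p(\kappa)+o(1)$, uniformly in $x$. The expected number of solutions is at most $2^n(p(\kappa)+o(1))^m=o(1)$. This proves the lower bound.

For the upper bound, fix $\eps>0$. By \eqref{eq:spencer} there is $t_0>0$ such that any $t_0m$ or fewer columns have discrepancy at most $\eps\sqrt m$. Choose $t_1\ge1$ with $g\le\eps$ on $[t_1,\infty)$. Apply Theorem~\ref{thm:main} with a fine enough finite grid of values of $\kappa$. It shows that a fixed set of $n\in[t_0m,(t_1+2)m]$ columns has discrepancy at most $(g(n/m)+\eps)\sqrt m$, except with probability $e^{-\Omega(m^2)}$. There are only $N^{O(m)}=e^{o(m^2)}$ such sets, so with high probability the bound holds for all of them. In particular, any $(t_1+2)m$ or fewer columns have discrepancy at most $(g^*+2\eps)\sqrt m$.

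Now let $A'$ consist of $n>(t_1+2)m$ columns, and set aside a set $R$ of $\lceil t_1m\rceil$ of them. Let $z$ be a vertex of the polytope $\{z\in[-1,1]^n\colon A'z=0,\ z_R=0\}$. At most $m$ of its coordinates outside $R$ differ from $\pm1$. Round $\pi=(\one+z)/2$ down to multiples of $2^{-k}$, with $k$ so large that the error is negligible, and apply dyadic rounding. For $j\ge2$ we have $|D_j|\le m$. The set $D_1$ contains $R$ and has at most $|R|+m$ elements, so its discrepancy is at most $2\eps\sqrt m$. Therefore
\[\disc(A')\le\sum_{j\ge2}2^{1-j}(g^*+2\eps)\sqrt m+2\eps\sqrt m+1=(g^*+4\eps)\sqrt m+1.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For (1), after reflecting $I$ we may assume that $\beta\ge0$. Then $I$ has a finite left endpoint $-\kappa$. Let $m=\lfloor\alpha n\rfloor$ and $k=\lceil\sqrt n\log n\rceil$. With high probability, each column sum of the first $m-k$ rows is at most $k$ in absolute value. We can then choose the last $k$ rows of $A'$ so that all column sums of $A'$ lie in $\{0,\pm1\}$.

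Let $x\in S_I(A')$ and $h=A'x/\sqrt n$. Then $\sum_{j\le m}h_j\le\sqrt n$ and $h_j\ge-\kappa$ for all $j$. Consequently
\[h_1,\ldots,h_{m-k}\in I\qquad\text{and}\qquad\sum_{j\le m-k}h_j\le(1+\kappa)k.\]
These conditions involve only the first $m-k$ rows, which are those of $A$. The function $f_\beta$ is bounded, so by the central limit theorem the expected number of $x$ satisfying them is at most
\[2^ne^{\beta(1+\kappa)k}\big(e^{-D}+o(1)\big)^{m-k}=o(1).\]
Thus $S_I(A')=\emptyset$ with high probability. Given its first $m-k$ rows, $A$ equals $A'$ with probability $2^{-kn}$, which gives the second assertion.

For (2), note that $\alpha_*(tI)\to\alpha_*(I)$ as $t\to1$, since the convex functions being minimized converge pointwise and are uniformly coercive. Fix $t<1$ such that $tI$ satisfies the pair condition and $\alpha<\alpha_*(tI)$. Let $K$ be a large constant, and put $J=tI\cap[-K,K]$ and $\delta_0=K^{-C_0}$. Then $J+[-2/K,2/K]\subseteq I$ and $C_1e^{-K}\le\delta_0$.

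By Proposition~\ref{prop:moment}(2) and Lemma~\ref{lem:blowup}, with probability $1-e^{-\Omega(n^2)}$ there is a $K$-regular sign matrix $A_0$ such that $\|A-A_0\|_\HS^2\le\delta_0n^2/4$ and $S_J(A_0)$ contains a $(1/K,\delta_0)$-diffuse set. If $A'$ differs from $A$ in at most $\delta_0n^2/16$ entries, then Proposition~\ref{prop:stable} with $W=A'-A_0$ produces an element of $S_I(A')$.

The final assertions of the theorem are Lemmas~\ref{lem:ALS} and~\ref{lem:halfline} below.
\end{proof}

\subsection{Reduction to a linear program}\label{sub:reduction}
The two steps of the repair are stated in the following lemmas.

\begin{lemma}\label{lem:lp}
There is an absolute constant $C_2$ such that the following holds for $K\ge2$, $\delta=K^{-C_2}$ and $n\ge1/\delta$. Let $M$ be an $N\times n$ matrix with $N\le Kn$ whose first $n$ rows form the identity. Suppose that $\|M\|_\op\le K$ and
\begin{equation}\label{eq:kashin}
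\|\rho\|_2\le K\big(\|M^{\mathsf T}\rho\|_2+\|\rho\|_1/\sqrt n\big)\qquad\text{for all }\rho\in\R^N.
\end{equation}
Let $\mathcal P=\{z\colon(Mz)_j\in J_j\text{ for all }j\}$, where the $J_j$ are closed intervals with $[-1/K,1/K]\subseteq J_j\subseteq[-K,K]$. Let $T\subseteq\mathcal P\cap\Sigma_n$ be $(1/K,\delta)$-diffuse, and let $E$ have $n$ columns, at most $Kn$ rows, and $\|E\|_\HS^2\le\delta n$. Then at least half of the $x\in T$ satisfy
\begin{equation}\label{eq:lp}
\max\{\ip xz\colon z\in\mathcal P,\ \|Ez\|_\infty\le1\}\ge(1-1/K)n.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:round}
Let $W$ have $n$ columns, at most $N$ rows with $N\ge n$, and entries in $[-1,1]$. Let $\eta>0$, $x\in\Sigma_n$ and $z\in[-1,1]^n$ satisfy $\ip xz\ge(1-\eta)n$. Then some $\tilde x\in\Sigma_n$ differs from $x$ in at most $\eta n$ coordinates and has $\|W(\tilde x-z)\|_\infty\lesssim(\eta nN)^{1/4}$.
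\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $M$ be the identity stacked on $A_0/\sqrt n$. For $\rho=(u,\lambda)$ put $d=M^{\mathsf T}\rho=u+A_0^{\mathsf T}\lambda/\sqrt n$. Then $\|A_0^{\mathsf T}\lambda\|_1/n\le\|d\|_2+\|u\|_1/\sqrt n$. Regularity now gives
\[\|\lambda\|_2\le K\big(\|d\|_2+\|\rho\|_1/\sqrt n\big),\qquad\|u\|_2\le\|d\|_2+K\|\lambda\|_2.\]
Hence \eqref{eq:kashin} holds with constant $1+K+K^2$.

Let $K'$ be a sufficiently large absolute power of $K$. Apply Lemma~\ref{lem:lp} with parameter $K'$, the intervals $[-1,1]$ for the first $n$ rows and $J$ for the others, and $E=2KW/\sqrt n$. This is permitted if $C_0$ is large enough. For at least half of the $x\in T$ we obtain $z\in[-1,1]^n$ such that $A_0z/\sqrt n$ has all coordinates in $J$, $\|Wz\|_\infty\le\sqrt n/(2K)$, and $\ip xz\ge(1-1/K')n$.

Now apply Lemma~\ref{lem:round} to $A_0/K$ stacked on $W/K$. Passing from $z$ to $\tilde x$ changes each coordinate of $A_0z$ and $Wz$ by $O(K(K/K')^{1/4}\sqrt n)\le\sqrt n/(2K)$. So $\tilde x$ has the required properties. Each $\tilde x$ arises from at most $e^{H(1/K')n}$ vectors $x$, and $e^{-H(1/K')n}/2\ge e^{-n/K}$.
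\end{proof}

\section{The linear program and rounding}\label{sec:lp}
\subsection{Dual certificates}
Diffuseness is used only through the following bound.

\begin{lemma}\label{lem:cap}
Let $T$ be $(a,\delta)$-diffuse with $a\ge0$, let $u$ be a unit vector, and let $r\ge0$. Then at most a fraction $e^{(\delta-ar^4)n}$ of the $x\in T$ have $\ip xu\ge r\sqrt n$.
\end{lemma}
\begin{proof}
Let $T'$ be the set of such $x$, and assume it is nonempty. The average of $\ip xy$ over $T'\times T'$ is the squared norm of the barycenter of $T'$, so it is at least $r^2n$. Jensen's inequality gives $|T'|^2e^{2ar^4n}\le e^{2\delta n}|T|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Set
\[\eta=\frac1{4K},\qquad\Theta=800K^9,\qquad r=\frac{\eta}{40K^6},\qquad\chi=\frac{r^4}{K}.\]
Let $t$ be an absolute power of $K$ so large that $eKt(1+16K^3)^2\le e^{\chi t/3}$. Choose $C_2$ so that $\delta\le\min(\eta^2/t^2,\chi/3)$, and so that $n\ge1/\delta$ implies $n\ge t$ and $e^{-\chi n/3}\le1/2$.

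We first build a list $\mathcal W$ of vectors that does not depend on $x$. Let $P$ be the orthogonal projection onto the span of the right singular vectors of $E$ with singular value greater than $\eta/\sqrt t$. Then
\[\operatorname{rank}P\le\delta nt/\eta^2\le n/t,\qquad\|(\mathrm{Id}-P)E^{\mathsf T}\|_\op\le\eta/\sqrt t.\]
For a set $R$ of at most $n/t$ rows of $E$, let $V_R$ be the span of these rows and the range of $P$. Thus $\dim V_R\le2n/t$. Equip $\R^n$ with the norm
\[\|v\|_M=\min\{\|\nu\|_1/n\colon M^{\mathsf T}\nu=v\}.\]
Since $M$ contains the identity, $\|v\|_M\le\|v\|_1/n$. By the usual volume argument, the ball $\{v\in V_R\colon\|v\|_M\le2K\}$ contains an $(\eta/K)$-net in this norm of size at most $(1+16K^3)^{2n/t}$.

For each $R$ and each point $v_0$ of its net, fix $\nu\in\R^N$ with $M^{\mathsf T}\nu=v_0$ and $\|\nu\|_1\le2Kn$. Define
\[F=\{j\colon|\nu_j|\le\Theta\},\qquad w=M^{\mathsf T}\nu_F.\]
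Then $\|w\|_2\le K\sqrt{2K\Theta n}=40K^6\sqrt n$. Let $\mathcal W$ be the set of all these vectors $w$. There are at most $(eKt)^{n/t}$ choices of $R$, so $|\mathcal W|\le e^{\chi n/3}$. By Lemma~\ref{lem:cap}, for each $w\in\mathcal W$ at most a fraction $e^{-2\chi n/3}$ of $T$ has $\ip xw\ge\eta n$. Hence at least half of the $x\in T$ satisfy
\begin{equation}\label{eq:uncorrelated}
\ip xw\le\eta n\qquad\text{for all }w\in\mathcal W.
\end{equation}

Fix such an $x$, and suppose that the maximum in \eqref{eq:lp} is less than $n$. By linear programming duality, this maximum equals $g(\lambda)+\|\mu\|_1$ for some $\lambda,\mu$ with
\[M^{\mathsf T}\lambda+E^{\mathsf T}\mu=x,\qquad\text{where }g(\lambda)=\sum_j\max_{s\in J_j}s\lambda_j.\]
Since $g(\lambda)\ge\|\lambda\|_1/K$, we have $\|\lambda\|_1\le Kn$ and $\|\mu\|_1\le n$.

Let $R=\{j\colon|\mu_j|>t\}$ and $\mu'=\mu-\mu_R$. Then $|R|\le n/t$ and $\|\mu'\|_2^2\le tn$. Decompose
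\[E^{\mathsf T}\mu=v+e,\qquad v=E^{\mathsf T}\mu_R+PE^{\mathsf T}\mu'\in V_R,\qquad e=(\mathrm{Id}-P)E^{\mathsf T}\mu',\]
so that $\|e\|_2\le\eta\sqrt n$. Since $v=x-e-M^{\mathsf T}\lambda$, we have $\|v\|_M\le2+K\le2K$. So there is a net point $v_0$ with $v-v_0=M^{\mathsf T}\sigma$ and $\|\sigma\|_1\le\eta n/K$. Let $\nu$, $F$ and $w$ be the objects attached to $v_0$, and put
\[\rho=\lambda+\sigma+\nu.\]
Then $M^{\mathsf T}\rho=x-e$ and $\|\rho\|_1\le4Kn$. Therefore \eqref{eq:kashin} gives $\|\rho\|_2\le5K^2\sqrt n$. In other words, up to a small $\ell^1$ error and a bounded $\ell^2$ error, the certificate $\lambda$ is determined by $v_0$.

Let $y=Mx$, so that $y_j\in J_j$ and $|y_j|\le K$. Each summand of $g(\lambda)$ is at least $\max(0,y_j\lambda_j)$. Hence
\[g(\lambda)\ge\sum_{j\in F}y_j\lambda_j=\ip y\rho-\sum_{j\notin F}y_j\rho_j-\sum_{j\in F}y_j\sigma_j-\ip xw.\]
The first term is $\ip x{x-e}\ge(1-\eta)n$. At most $2Kn/\Theta$ indices lie outside $F$, so the first sum on the right is at most $K\sqrt{2Kn/\Theta}\cdot5K^2\sqrt n=\eta n$. The second sum is at most $K\|\sigma\|_1\le\eta n$, and $\ip xw\le\eta n$ by \eqref{eq:uncorrelated}. We conclude that $g(\lambda)\ge(1-4\eta)n=(1-1/K)n$.
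\end{proof}

\subsection{Rounding near a vertex}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
After changing the signs of some columns we may assume that $x=\one$. Write $z=\one-2\pi$, so that $\pi\in[0,1]^n$ and $\sum_i\pi_i\le\eta n$. Round $\pi$ down to multiples of $2^{-k}$, with $k$ so large that the error is negligible, and apply dyadic rounding. At each stage we negate the chosen signs if necessary, so that $\sum_i\pi_i$ never increases. Then $|D_j|\le2^j\eta n$ for all $j$, and the final vector has at most $\eta n$ ones. By \eqref{eq:spencer}, the total change in each coordinate of $W\pi$ is
\[\lesssim\sum_{j\ge1}2^{-j}(2^j\eta nN)^{1/4}\lesssim(\eta nN)^{1/4}.\]
Take $\tilde x=\one-2\pi$ for the final $\pi$.
\end{proof}

\section{Moment computations}\label{sec:moment}
\subsection{Preliminary estimates}
The one special function estimate that we import is due to Abbe, Li, and Sly \cite{ALS21}; see also \cite{Alt22}. It is the case $[0,1/2]$ of \cite[Lemma~3.1, S4]{SS23}, since the function $F$ there takes the value $-\log2$ at both endpoints.

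\begin{lemma}\label{lem:ALS}
For all $\kappa>0$ and $r\in[-1,1]$,
\[\Pb[|Z|\le\kappa,\ |Z_r|\le\kappa]\le p(\kappa)^2\exp\big(\Psi(r)/\alpha_c(\kappa)\big).\]
In particular, taking $b=0$, every symmetric interval satisfies the pair condition.
\end{lemma}

Let $A$ be as in Proposition~\ref{prop:moment}, and write $h_j(x)=(Ax)_j/\sqrt n$. Let $f(h)=e^{-bh}\one_J(h)$, where $J\subseteq[-K,K]$ is an interval and $|b|\le K$. For $x,y\in\Sigma_n$ with $r=\ip xy/n$, we have
\begin{equation}\label{eq:clt}
\E[f(h_1(x))f(h_1(y))]=\E[f(Z)f(Z_r)]+O_{K,L}(n^{-1/8}).
\end{equation}
To see this, sandwich $\one_J$ between smooth functions whose $i$th derivatives are $O(n^{i/8})$ for $i\le3$. Replacing the entries by Gaussians one at a time costs $O(n^{3/8}\cdot n^{-1/2})$. The smoothing costs $O(n^{-1/8})$, because $Z$ and $Z_r$ have bounded densities.

\begin{lemma}\label{lem:regular}
Let $A$ be as in Proposition~\ref{prop:moment} with $m\le C'n$. There are $c,C>0$, depending on $C'$ and $L$, such that for large $n$ the matrix $A$ is $C$-regular with probability at least $1-e^{-cn}$.
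\end{lemma}
\begin{proof}
We have $\|A\|_\op=O(\sqrt n)$ with probability $1-e^{-\Omega(n)}$ \cite[Theorem~4.4.5]{Ver18}. For a fixed unit vector $\lambda$, the coordinates of $A^{\mathsf T}\lambda$ are independent, with variance $1$ and fourth moment at most $L^2+3$. The Paley--Zygmund and Chernoff inequalities give $\Pb[\|A^{\mathsf T}\lambda\|_1<c_1n]\le e^{-c_1n}$ for some $c_1>0$.

Let $\gamma$ be a small constant, and consider unit vectors with $\|\lambda\|_1\le\gamma^2\sqrt n$. Such a vector has at most $\gamma n$ coordinates exceeding $\gamma/\sqrt n$ in absolute value, and the others have squared norm at most $\gamma^3$. It is therefore within distance $3\gamma$ of a fixed set of $\exp(O(\gamma\log(1/\gamma))n)$ sparse unit vectors. By a union bound, with probability $1-e^{-\Omega(n)}$ all these $\lambda$ satisfy
\[\|A^{\mathsf T}\lambda\|_1\ge c_1n-3\gamma\sqrt n\|A\|_\op\ge c_1n/2.\]
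The remaining unit vectors have $\|\lambda\|_1/\sqrt n>\gamma^2$.
\end{proof}

\subsection{First and second moments}
Both parts of Proposition~\ref{prop:moment} follow from one scheme.

\begin{lemma}\label{lem:scheme}
Let $T\subseteq\Sigma_n$ be random, and let $q>0$, $\theta\in[0,1]$ and $\zeta\ge\log(n+1)/n$. Suppose that for all $x,y\in\Sigma_n$,
\[\Pb[x\in T]\ge e^{-\zeta n}q,\qquad\Pb[x,y\in T]\le e^{\zeta n}q^2\exp\big(\theta n\Psi(\ip xy/n)\big).\]
Then with probability at least $e^{-4\zeta n}/8$, the set $T$ is $(\frac{1-\theta}4,8\zeta)$-diffuse and $|T|\ge2^{n-1}e^{-\zeta n}q$.
\end{lemma}
\begin{proof}
Let $a=(1-\theta)/4$ and $Y=\sum_{x,y\in T}\exp(2a\ip xy^2/n)$, so that $Y\ge|T|^2$. At most $4^ne^{-n\Psi(r)}$ pairs have $\ip xy=rn$, and $2ar^2\le(1-\theta)\Psi(r)$. Hence
\[\E Y\le(n+1)e^{\zeta n}4^nq^2\le e^{4\zeta n}(\E|T|)^2.\]
By the Paley--Zygmund inequality, $|T|\ge\E|T|/2$ with probability at least $e^{-4\zeta n}/4$. By Markov's inequality, $Y\le8e^{8\zeta n}(\E|T|)^2$ except with probability $e^{-4\zeta n}/8$. When both events occur, $Y\le32e^{8\zeta n}|T|^2\le e^{16\zeta n}|T|^2$.
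\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
In both parts $\zeta$ will be small, so that $e^{-4\zeta n}/8-e^{-cn}\ge e^{-n}$ with $c$ as in Lemma~\ref{lem:regular}. It is thus enough to check the hypotheses of Lemma~\ref{lem:scheme}.

For (1), take $T=S_{\kappa'}(A)$ and $q=p(\kappa')^m$. By \eqref{eq:clt} with $b=0$ and Lemma~\ref{lem:ALS}, the hypotheses hold with $\zeta=O(n^{-1/8})$.

For (2), let $J=I\cap[-K,K]$ and $q=e^{-Dm}$, and take
\[T=\Big\{x\in S_J(A)\colon\Big|\sum_{j\le m}h_j(x)\Big|\le e^{-K}n\Big\}.\]
Implicit constants in the rest of the proof depend only on $I$ and $\alpha$.

Since $\beta$ is a minimizer, $\E[Zf_\beta(Z)]=0$. Tilt the law of each $h_j(x)$ by $f_\beta\one_J$. By the central limit theorem, for large $n$ the normalizing constant is $e^{-D}+O(e^{-2K})$ and the tilted mean is $O(e^{-2K})$. Under the tilted law, $x\in T$ with probability $1-o(1)$, by Chebyshev's inequality. Undoing the tilt gives $\Pb[x\in T]\ge q\exp(-O(e^{-K}n))$.

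Now let $r=\ip xy/n$. If $\hat f_k$ are the coefficients of $f_b$ in the orthonormal Hermite basis, then
\begin{equation}\label{eq:hermite}
\E[f_b(Z)f_b(Z_r)]=\sum_{k\ge0}\hat f_k^2r^k.
\end{equation}
The right side does not decrease when $r$ is replaced by $|r|$. For $r\ge0$ it is at least $(\E f_b(Z))^2$, and for $b=0$ it is at most $1$. So the infimum defining $Q(|r|)$ is attained at some $b$ in the fixed compact set $\{b\colon\E f_b(Z)\le1\}$. For this $b$, \eqref{eq:clt} and \eqref{eq:pair} give
\[\Pb[x,y\in T]\le e^{2|b|e^{-K}n}\big(Q(|r|)+o(1)\big)^m\le e^{O(e^{-K}n)}q^2e^{\theta n\Psi(r)},\]
uniformly in $r$. The hypotheses therefore hold with $\zeta=O(e^{-K})$.
\end{proof}

\subsection{The pair condition for half-lines}\label{sub:pair}
Let $I=[-\kappa,\infty)$. Then $\E f_b(Z)=e^{b^2/2}\bar\Phi(b-\kappa)$. Writing $s=\beta-\kappa$, we find
\[\beta=\varphi(s)/\bar\Phi(s),\qquad D=-\log\bar\Phi(s)-\beta^2/2.\]
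Put $\ell=1+|s|$. The standard estimates on Mills' ratio give $0<\beta\le\ell$ and the following asymptotics.
\begin{itemize}
\item As $\kappa\to\infty$, we have $s\to-\infty$, $\beta\sim\varphi(s)$, and $D\sim\Phi(s)\sim\beta/\ell$.
\item As $\kappa\to0$, we have $s\to\infty$, $\beta\sim\ell\sim1/\kappa$, and $D=\log s+O(1)$.
\end{itemize}

\begin{lemma}\label{lem:halfline}
The interval $[-\kappa,\infty)$ satisfies the pair condition for all sufficiently large $\kappa$ and for all sufficiently small $\kappa>0$.
\end{lemma}
\begin{proof}
We first treat $r$ near $1$. Let $G(r)=-\log Q(r)-D$ and $w=\sqrt{(1-r)/(1+r)}$. Condition \eqref{eq:pair} says that $G(r)\ge DH(\frac{1+r}2)/\log2$. Since $H(\frac{1+r}2)/\log2\le\sqrt{1-r^2}\le2w$, it suffices to show $G(r)\ge2Dw$.

Choosing $b=\beta/(1+r)$ gives $Q(r)\le e^{\beta^2/(1+r)}\Pb[Z\ge s,Z_r\ge s]$. The derivative of this probability in $r$ is the density of $(Z,Z_r)$ at $(s,s)$. Integrating from $r$ to $1$ yields
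\[\Pb[Z\ge s,Z_r\ge s]=\bar\Phi(s)-\varphi(s)\sqrt{\frac2\pi}\int_0^w\frac{e^{-s^2u^2/2}}{1+u^2}\,du.\]
Using $-\log(1-u)\ge u$, we obtain
\[G(r)\ge\beta\sqrt{\frac2\pi}\int_0^w\frac{e^{-s^2u^2/2}}{1+u^2}\,du-\frac{\beta^2w^2}2.\]
The right side is at least $\beta w/10$ when $w\le1/(4\ell)$. By \eqref{eq:hermite}, $G$ is nonincreasing on $[0,1]$. Hence $G(r)\ge\frac\beta{10}\min(w,\frac1{4\ell})$ for all $r\in[0,1]$.

In both limits $\beta\ge20D$ eventually, so \eqref{eq:pair} holds whenever $w\le\beta/(80\ell D)$. This covers $w\le1/100$ for large $\kappa$, and $w\le1/(100D)$ for small $\kappa$.

For the remaining values of $r$ we choose $b=\beta$. Let $U=e^Df_\beta$, with Hermite coefficients $u_k$. Then $u_0=1$ and $u_1=0$, so
\[\Delta(r):=\log\big(e^{2D}Q(r)\big)\le\log\E[U(Z)U(Z_r)]\le\sum_{k\ge2}u_k^2r^k.\]
We must show that $\Delta(r)\le D\Psi(r)/\log2$. For this it suffices that $\Delta(r)\le Dr^2/2$.

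Suppose that $\kappa$ is large, and let $r_0<1$ be the value of $r$ at which $w=1/100$. For $r\le r_0$, Gaussian hypercontractivity \cite[Chapter~11]{O14} gives
\[\Delta(r)\le(r/r_0)^2\sum_{k\ge2}u_k^2r_0^k\le(r/r_0)^2\|U(Z)-1\|_{1+r_0}^2.\]
The function $U-1$ equals $-1$ off $I$, a set of Gaussian measure at most $\Phi(s)$. On $I$ it equals $e^{D-\beta h}-1$, which has $L^2$ norm $O(\beta+D)$. Therefore
\[\|U(Z)-1\|_{1+r_0}^2\lesssim\Phi(s)^{2/(1+r_0)}+\beta^2+D^2=o(D),\]
as required.

Finally, suppose that $\kappa$ is small. Let $h$ have density $U\varphi$. Then $h+\kappa$ has density proportional to $e^{-su-u^2/2}$ on $[0,\infty)$, so it is stochastically dominated by $|Z|$. In particular $\E e^{h^2/4}=O(1)$. The density of $(Z,Z_r)$ at $(u,u')$ is at most
\[(1-r^2)^{-1/2}e^{(u^2+u'^2)/4}\varphi(u)\varphi(u').\]
It follows that $\E[U(Z)U(Z_r)]=O((1-r^2)^{-1/2})$. For $r\le1/2$ this gives
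\[\Delta(r)\le4r^2\,\E[U(Z)U(Z_{1/2})]=O(r^2).\]
For $r\ge1/2$ with $w\ge1/(100D)$ it gives $\Delta(r)\le\log D+O(1)$, because $\sqrt{1-r^2}\ge w$. Since $D\to\infty$ as $\kappa\to0$, both bounds are at most $Dr^2/2$.
\end{proof}

\end{document}
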